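# Anonymizing Set-Valued Data When Records May Be Withheld

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motwani and Nabar gave an $O(1)$-approximation for making a collection of sets $k$-anonymous by adding and deleting items, provided that every record is published. We remove this proviso. The publisher may withhold any records whose total weight fits a given budget, and may be charged a penalty for each. We give a deterministic polynomial-time $O(1)$-approximation that meets both the anonymity level and the budget exactly. The algorithm works in every metric and allows opening costs. It therefore gives a constant-factor approximation for facility location with a uniform lower bound and outliers, where the best earlier algorithm violated both constraints.

## 1 Introduction

Suppose a search engine wants to publish a log in which each user is represented by a set of keywords. Most users resemble many others, and a few edits will hide them in a crowd. Some resemble nobody. Hiding such a user means rewriting the whole record, and a handful of these users can account for nearly all of the distortion in the release.

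Motwani and Nabar [15] formalized $k$-anonymity for such data. Their main theorem is that the number of additions and deletions can be minimized to within a constant factor. The theorem requires every record to appear in the output. Their experiments on the AOL log, however, discard the records that fall into small clusters. Allowing a limited number of records to be left out is also standard for relational data [17]. The theorem does not cover this operation, which can lower the optimum by an unbounded factor.

Withholding everything would give perfect privacy and no data, so we give the publisher a budget. We show that the constant-factor guarantee holds for every budget. Our contributions are as follows.

- In Section 3 we define $k$-anonymization with withholding, with arbitrary weights and penalties on records. The problem of [15] is the case of unit weights and budget zero.
- In Section 4.1 we show that a limited supply in a metric matching problem can be replaced by fixed prices. A single price vector loses only a factor of 3, whichever unlimited sources are added later.
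- In Sections 4.2–4.5 we use these prices to obtain an $O(1)$-approximation that violates neither $k$ nor the budget (Theorems 2 and 3).

The gain is in the scope of the guarantee. Our constant is about $10^6$ and has not been optimized. When nothing may be withheld, the earlier algorithms have much smaller constants. We next explain why they do not handle a budget.

## 2 Related Work

Motwani and Nabar reduce their problem, at the loss of a factor of 2, to lower-bounded facility location [9, 11]. Svitkina [20] gave the first constant factor for that problem, and Ahmadian and Swamy [2] improved it to 82.6. Li [14] obtained a constant for lower bounds that depend on the facility. All of these algorithms serve every client.

Charikar et al. [5] introduced outliers and penalties into facility location. Outliers have been combined with lower bounds for objectives based on cluster radii, by Aggarwal et al. [1], Ahmadian and Swamy [3], and Rösner and Schmidt [16]. The number of edits, in contrast, is a sum of distances.

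The closest work is by Dabas and Gupta [8], who treat the sum of distances with both lower bounds and outliers. For $0<\alpha<1$ they obtain a cost factor of $(3+\epsilon)\frac{1+\alpha}{1-\alpha}$. Their groups may have only $\alpha k$ members, and their outlier count may exceed the budget by a factor of $1/(1-\alpha)$. They ask whether the outlier violation can be brought below 2 while keeping $\alpha>1/2$. Their result allows nonuniform lower bounds. For a uniform bound we remove both violations, which to our knowledge has not been done before.

We take our starting point from [20, 2]. Clients are gathered at well-separated sites. A site that is short of clients is a demand point, and a site that is given up is a supplier. As in [2], we let such a supplier be unlimited and repair the solution afterwards. The remaining spare clients are still a limited supply, which [20, 2] handle by local search. With a budget, giving up a site may mean withholding its clients, so the suppliers are also subject to a knapsack constraint. The recent algorithm of Dabas [7] for capacitated facility location with outliers does not address this, because its budget applies to demand points. Our prices remove the limited supply and make LP rounding possible.

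## 3 Definitions

The input consists of records $S_1,\dots,S_n$, each a set of items. Record $j$ has a weight $w_j\ge 0$ and a penalty $q_j\ge 0$. We write $w(X)=\sum_{j\in X}w_j$, and similarly for other vectors.

**Definition 1 ($k$-Anonymization with Withholding).** Given $k$ and a budget $Z\ge0$, withhold records of total weight at most $Z$. Add items to and delete items from the other records so that every published set occurs at least $k$ times. Minimize the number of additions and deletions plus the penalties of the withheld records.

With $w_j=1$ and $q_j=0$, up to $Z$ records may be withheld free of charge. With $q_j=|S_j|$, withholding a record costs as much as deleting its items.

**Example 1.** Let $k\ge3$. Take $k-1$ copies of $\{e_1\}$ and $k-1$ copies of $\{e_2\}$, with unit weights and no penalties. For $Z=0$ all records must form one group, at cost $2(k-1)$. For $Z=k-2$ the cost is 2: change one copy of $\{e_2\}$ into $\{e_1\}$ and withhold the other copies. The cluster that is given up supplies the record that the other cluster lacks.

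We solve a more general metric problem.

**Definition 2 (Lower-Bounded Facility Location with Outliers).** We are given clients $C$ and facilities $\mathcal F$ in a metric $d$, in which points may coincide. We are also given opening costs $f_p\ge0$, and $k,w,q,Z$ as above. Assign a set $X\subseteq C$ with
$$w(X)\ge M:=w(C)-Z$$
to facilities, so that each facility used receives at least $k$ clients. Minimize the opening costs of the facilities used, plus the assignment distances, plus $q(C\setminus X)$.

**Proposition 1.** *A $c$-approximation for Definition 2 gives a $2c$-approximation for Definition 1.*

*Proof.* This is the reduction of [15]. Make each record both a client and a facility of cost zero, with $d(S,S')=|S\triangle S'|$. Every assignment gives an anonymization of the same cost. Conversely, in an optimal anonymization, replace the published set of each group by the original record of that group nearest to it. By the triangle inequality, the cost of each member at most doubles. ∎

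## 4 Approximation Algorithm

We first construct the prices. We then reduce Definition 2 to the problem of finding a *plan*, which has no lower bounds or capacities. Finally we find a plan by rounding a linear program.

### 4.1 Pricing a Limited Supply

Let $H$ be a set of *slots* and $Y$ a set of *supplies* in a metric space, with $|Y|\ge|H|$. Let $T$ be a nonempty finite set of points. Each slot must be served either by a supply, which can be used once, or by a point of $T$, which can be used any number of times. Let $\mu(T)$ be the least total distance needed to serve all slots.

**Theorem 1.** *In polynomial time we can compute prices $\pi_s\ge0$, $s\in H$, with the following properties.*

*(a) Every $W\subseteq H$ can be matched into $Y$ at cost at most $\pi(W)$.*

*(b) For every nonempty $T$,*
$$Q(T):=\sum_{s\in H}\min\{\pi_s,d(s,T)\}\le 3\mu(T).$$

*Proof.* We run the Hungarian method [12] from all unmatched slots at once. At time $\theta$ we have a matching and potentials $\phi_\theta\ge 0$ on $H\cup Y$, such that:

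- $\phi_\theta(s)-\phi_\theta(j)\le d(s,j)$ for every slot $s$ and supply $j$, with equality on matched pairs;
- unmatched slots have potential $\theta$, and unmatched supplies have potential 0.

We start at time 0 with the empty matching. A node is *active* if it can be reached from an unmatched slot by following tight pairs from slots to supplies and matched pairs from supplies to slots.

If an unmatched supply is active, augment along such a path, and give the newly matched slot $s$ the price $\pi_s=\theta$. Otherwise raise $\theta$ and all active potentials at unit rate until a new pair becomes tight. Both operations preserve the invariants. Between augmentations the active set only grows, so there are polynomially many steps. Once all slots are matched, the potentials stay constant.

(a) Let $m(W)$ be the least cost of matching $W$ into $Y$. The potentials certify that the current matching is always optimal for the slots it covers. Distances telescope along a tight augmenting path, so matching $s$ increases the cost by exactly $\pi_s$. Thus
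$$\pi_s=m(H_s+s)-m(H_s),$$
where $H_s$ is the set of slots matched before $s$.

For $W\subseteq W'$ and $s\notin W'$ we have the classical inequality [18]
$$m(W+s)+m(W')\le m(W)+m(W'+s).$$
To see it, superimpose optimal matchings of $W$ and $W'+s$, and exchange their edges along the alternating path starting at $s$. Now build any set $W$ in the order in which its slots were matched. By the inequality, adding $s$ costs at most $\pi_s$.

(b) Fix $T$. We freeze the potential of each node at a time that depends on its distance from $T$. For a node $v$, the function $2\theta-\phi_\theta(v)$ is continuous, starts at 0 and has slope at least 1. Let $\tau(v)$ be the time at which it equals $d(v,T)$, and put $\psi(v)=\phi_{\tau(v)}(v)$. Then
$$0\le\psi(v)\le\tau(v)\le d(v,T).$$

We claim that $\psi(s)-\psi(j)\le 3\delta$ for every slot $s$ and supply $j$ at distance $\delta$. Put $\Delta=\tau(s)-\tau(j)$. If $\Delta\le0$, then $\psi(s)\le\phi_{\tau(j)}(s)\le\psi(j)+\delta$. If $\Delta>0$, then potentials rise at rate at most 1, so
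$$\psi(s)-\psi(j)\le\delta+\Delta .$$
The definition of $\tau$ also gives
$$2\Delta-(\psi(s)-\psi(j))=d(s,T)-d(j,T)\le\delta .$$
Eliminating $\Delta$ proves the claim. Summing over a solution that attains $\mu(T)$, we get
$$\psi(H)-\psi(Y)\le3\mu(T).$$

It remains to show that $\psi(H)-\psi(Y)\ge Q(T)$. Call $v$ *live* at time $\theta$ if it is active and $\theta<\tau(v)$. The second condition is equivalent to
$$2\theta<\phi_\theta(v)+d(v,T).$$
The quantity $\psi(H)-\psi(Y)$ is the integral over time of the number of live slots minus the number of live supplies.

While potentials are rising, each live supply $j$ is matched to an active slot $s$, and
$$\phi_\theta(s)+d(s,T)=\phi_\theta(j)+d(s,j)+d(s,T)\ge\phi_\theta(j)+d(j,T).$$
So $s$ is live as well. The integrand is therefore at least the number of live unmatched slots. A slot $s$ is unmatched and live exactly when $\theta<\min\{\pi_s,d(s,T)\}$. Hence the integral is at least $Q(T)$. ∎

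### 4.2 Sites and Plans

Fix an instance of Definition 2, with distances, opening costs and penalties scaled to integers. Let $\mathrm{OPT}$ be its optimum. We assume that it has a facility and at least $k$ clients, since otherwise nobody can be served.

To avoid boundary cases we pad the instance. At one new point, place a facility of cost zero and $|C|+k$ clients of weight and penalty zero. Put this point at integer distance $\Theta$ from all others. Choose $\Theta$ larger than twice the diameter, and larger than $c$ times the cost of some feasible solution, where $c$ is the ratio in Theorem 2. A solution of cost at most $c\cdot\mathrm{OPT}$ makes no assignment across this distance, so it restricts to a solution of the original instance.

**Sites.** Put $a=\lceil3k/4\rceil$ and $g=k-a$, so that $a-g\ge k/2$. For a facility $p$, let $r_p$ be the least radius within which $p$ has $a$ clients. Scan the facilities by increasing $r_p$. If an existing site lies within $2r_p$ of $p$, let the *home* $h(p)$ be such a site. Otherwise make $p$ a new *site*, with $h(p)=p$. Let $N$ be the set of sites. Then $r_{h(p)}\le r_p$, and
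$$d(i,i')>2\max\{r_i,r_{i'}\}\quad\text{for distinct } i,i'\in N. \tag{1}$$

The padding facility is a site and is the home of no other facility, so $|N|\ge2$. Let $\nu(i)$ be a nearest other site to $i$, and let $\ell_i=d(i,\nu(i))$. The home $h(j)$ of a client $j$ is a site nearest to it.

**Slots.** Give each site $i$ a *core* of $a$ clients within distance $r_i$. The cores are disjoint by (1). All other clients are *free*. Place $g$ slots at every site, and compute the prices of Theorem 1 with the free clients as supplies. The padding ensures that there are enough supplies.

**Proposition 2.** *Let $\emptyset\ne T\subseteq N$, and let $G_i$, $i\in N\setminus T$, be disjoint sets of $k$ clients each. Then*
$$Q(T)\le6\sum_{i\in N\setminus T}\ \sum_{j\in G_i}d(j,i).$$

*Proof.* For each $j\in G_i$ draw an arc into $i$. It starts at $j$ if $j$ is free, and otherwise at the site whose core contains $j$. By (1), its length is at most $2d(j,i)$.

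Each site outside $T$ has in-degree $k$ and out-degree at most $a$. Each free client has out-degree at most 1. Flow decomposition therefore gives arc-disjoint paths, $g$ of which end at each site outside $T$, starting in $T$ or at distinct free clients. Serve the slots outside $T$ from the starts of these paths. Slots at sites of $T$ cost nothing. Thus $\mu(T)$ is at most the total arc length, and Theorem 1(b) applies. ∎

Define
$$\gamma_i=Q(N\setminus\{i\})=\sum_{s\text{ at }i}\min\{\pi_s,\ell_i\},$$
$$F_p=f_p+kr_p+\gamma_{h(p)},\qquad D_{jp}=d(j,p)+2r_p .$$
Note that $d(j,h(p))\le D_{jp}$. A pair $(j,p)$ is *local* if $h(j)=h(p)$, and *remote* otherwise. Since $h(j)$ is a site nearest to $j$,
$$\max\{\ell_{h(j)},\ell_{h(p)}\}\le d(h(j),h(p))\le2D_{jp}\quad\text{for remote pairs.} \tag{2}$$

**Definition 3 (Plan).** A plan consists of a nonempty set $T\subseteq N$ of *depots*, a set $P\subseteq\mathcal F$, a set $X\subseteq C$ with $w(X)\ge M$, and a facility $p(j)\in P$ for each $j\in X$. Put $e_{jp}=D_{jp}+\ell_{h(p)}$ if $h(p)\in T$, and $e_{jp}=D_{jp}$ otherwise. The cost of the plan is
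$$\Phi=F(P)+\sum_{j\in X}e_{j,p(j)}+q(C\setminus X)+Q(T).$$

A depot is a site that gives its core away. The surcharge $\ell_{h(p)}$ pays for sending a client on to a neighboring site.

**Proposition 3.** *There is a plan with $T\cap h(P)=\emptyset$ and $\Phi\le121\,\mathrm{OPT}$.*

*Proof.* Take $P$, $X$ and the assignment from an optimal solution of the original instance. Let $T=N\setminus h(P)$, which contains the padding site. There are no surcharges.

Let $p\in P$ serve the set $G$ at total distance $\kappa_p$. Fewer than $3k/4$ clients are strictly closer to $p$ than $r_p$, so $|G|r_p\le4\kappa_p$. Hence
$$kr_p\le4\kappa_p\qquad\text{and}\qquad \sum_{j\in G}d(j,h(p))\le\sum_{j\in G}D_{jp}\le9\kappa_p .$$
Proposition 2, applied to $N\setminus\{h(p)\}$ and $k$ members of $G$, gives $\gamma_{h(p)}\le54\kappa_p$. Applied to $T$, with one group chosen for each site of $h(P)$, it gives $Q(T)\le54\sum_p\kappa_p$. The coefficients sum to $4+9+54+54=121$. ∎

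### 4.3 Converting a Plan to a Solution

The batching in Step 2 below follows the idea used in [2] to repair overdrawn suppliers.

**Proposition 4.** *A plan of cost $\Phi$ can be converted in polynomial time into a feasible solution of cost at most $20\Phi$.*

*Proof.* Write $e_j=e_{j,p(j)}$ and $E=\sum_{j\in X}e_j$.

*Step 1: release some depots.* Start with $T'=T\cup(N\setminus h(P))$. Scan $T\cap h(P)$ by increasing $\ell_i$. Remove $i$ from $T'$ if $\nu(i)$ is currently in $T'$ and no previously removed site $i'$ has $\nu(i')=i$. At the end let $N'=N\setminus T'$, so that $N'\subseteq h(P)$.

If $i$ is removed, then $\nu(i)$ stays in $T'$. In particular $T'\ne\emptyset$. If a scanned site $i$ is not removed, then either $\nu(i)\in N'$, or a removed site $i'$ lies at distance $\ell_{i'}\le\ell_i$ from it. Thus every site $i\in T\cap h(P)$ is within $\ell_i$ of $N'$, and
$$d(j,N')\le e_j\quad\text{for all }j\in X .$$

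Consider a slot whose nearest site $i\in T$ was removed. If the slot is at $i$, its distance to $T'$ is $\ell_i$. Otherwise its distance to $i$ is at least $\ell_i$, so going on to $\nu(i)$ at most doubles it. Therefore
$$Q(T')\le2Q(T)+\gamma(N'). \tag{3}$$

*Step 2: fill the slots.* Assign to each $i\in N'$ its core, and put $\delta_i=d(i,T')$. By Theorem 1(a), fill all slots $s$ at sites $i\in N'$ that have $\pi_s\le\delta_i$ with distinct free clients. Let $Q_1$ be the total price of these slots.

The other slots at $i$ become *requests* of length $\delta_i$, all addressed to one nearest site of $T'$. Let $Q_2$ be the total length of the requests. Then $Q_1+Q_2=Q(T')$.

For each $v\in T'$, scan the sites that have requests to $v$ by decreasing $\delta_i$, and maintain a batch of requests. If the requests of the current site $i$ fit into the batch without raising its size above $a$, add them. Otherwise *dissolve* $i$: unassign its clients, cancel its requests, use its core to fill the batch, and start an empty batch. Fill the final batch from the core of $v$.

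Every undissolved site of $N'$ now has exactly $k$ clients. A request at $i'$ filled by a dissolved site $i$ costs at most $r_i+\delta_i+\delta_{i'}\le r_i+2\delta_{i'}$. A request filled by $v$ costs at most $r_v+\delta_{i'}\le2\delta_{i'}$, by (1). So this step costs at most $k\,r(P)+Q_1+2Q_2$.

*Step 3: serve the rest of $X$.* Send each unassigned client of $X$ to its nearest site in $N'$, at total cost at most $E$. A dissolved site that receives at least $k$ clients keeps them.

A dissolved site $i$ that receives fewer than $k$ forwards them to the last site $i^+$ added to the batch that $i$ filled. The site $i^+$ is undissolved, and $d(i,i^+)\le2\delta_{i^+}$. That batch contains more than $a-g\ge k/2$ requests, each of length at least $\delta_{i^+}$. So forwarding costs at most four times the total length of the batch.

This step costs at most $E+4Q_2$. Every site now holds either no clients or at least $k$.

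*Step 4: move to the facilities.* Move the whole group at each site $i$ to a facility of $P$ nearest to $i$. This preserves the lower bounds.

A client assigned in Step 2 pays an extra $d(i,P)\le2r_p$, where $p\in P$ has home $i$. A client $j$ assigned in Step 3 pays an extra $d(i,P)\le d(i,j)+e_j$. So this step adds at most $2k\,r(P)+2E+4Q_2$.

All of $X$ is served, so the budget is met. The total cost is at most
$$f(P)+3k\,r(P)+3E+10\,Q(T')+q(C\setminus X),$$
which is at most $20\Phi$ by (3). ∎

### 4.4 Two Rounding Procedures

Fix a number $V\ge0$, which will be our guess for the cost of a plan.

The first procedure chooses the depots. A site has *status* $\sigma(i)=1$ if it is a depot, and $\sigma(i)=0$ otherwise. For $x\in[0,1]^N$ write $x_i^1=x_i$ and $x_i^0=1-x_i$. Let $B(v,\theta)$ be the set of sites at distance at most $\theta$ from $v$. For a slot $s$ and a site $i$, define
$$c_s(x)=\int_0^{\pi_s}\bigl(1-x(B(s,\theta))\bigr)^+\,d\theta,$$
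$$L_i=\sup\Bigl\{\theta\ge0:\ \sum_s\min\{\pi_s,(\theta-d(s,i))^+\}\le V\Bigr\}\in[0,\infty].$$
We will require
$$\sum_sc_s(x)\le V,\qquad x(B(i,L_i))\ge1\quad\text{for all }i\in N. \tag{4}$$

The radii $L_i$ adapt Kumar's device for knapsack median [13]. The rounding adapts the filtering of [4] and the pairing of Charikar and Li [6].

**Proposition 5.** *Let $x$ satisfy (4). For each pair $(i,\sigma)$ with $x_i^\sigma>0$, let numbers $\alpha_i^\sigma\in[0,V]$ and $\beta_i^\sigma$ be given, with*
$$\sum_{i,\sigma} x_i^\sigma\alpha_i^\sigma\le V,\qquad \sum_{i,\sigma} x_i^\sigma\beta_i^\sigma\ge M.$$
*In polynomial time we can find a nonempty $T\subseteq N$ such that $x_i^{\sigma(i)}>0$ for all $i$, and*
$$\sum_i\beta_i^{\sigma(i)}\ge M,\qquad\sum_i\alpha_i^{\sigma(i)}\le20V,\qquad Q(T)\le104V .$$

*Proof.* *Representatives.* By (4), $x(N)\ge1$. Let $\rho_i$ be the least radius with $x(B(i,\rho_i))\ge1/2$. Scan the sites by increasing $\rho_i$, and make $i$ a representative unless there already is one within $2\rho_i$.

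Each slot $s$ at $i$ then has a representative $v(s)$ within $2\rho_i$. Since $c_s(x)\ge\frac12\min\{\pi_s,\rho_i\}$,
$$m_s:=\min\{\pi_s,d(s,v(s))\}\le4c_s(x).$$

For a representative $v$, let $R_v$ be half the distance to the nearest other representative, or $\infty$ if there is none. Then $\rho_v<R_v$. List the sites at distance less than $R_v$ from $v$ by increasing distance, stopping as soon as their $x$-mass reaches 1. Call this list $I_v$. The lists are disjoint, and each has mass in $[1/2,2)$.

*A random choice.* Repeatedly pair the two closest unpaired representatives. Partition $N$ into *blocks*: the set $I_v\cup I_{v'}$ for each pair, the set $I_v$ for the unpaired representative if there is one, and a singleton for each remaining site.

Give each block a circle of length 1, and give each of its sites $i$ a half-open arc of length $x_i$. Lay the arcs of a list consecutively in list order, starting at 0. For the second list of a pair, start at $1/2$ instead. Choose a uniform point on each circle, and let $T$ consist of the sites whose arcs contain the chosen point.

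Then $\Pr[i\in T]=x_i$. Each block has polynomially many outcomes, and each outcome contains at most four depots. The block of a pair $v,v'$ always has a depot within $\rho_v$ of $v$ or within $\rho_{v'}$ of $v'$, because the arcs of those sites cover the circle.

Let $\lambda_v$ be the distance from $v$ to $T\cap I_v$, or $R_v$ if this set is empty. We claim that $d(v,T)\le5\lambda_v$ in every outcome, so that in particular $T\ne\emptyset$.

Only the case $T\cap I_v=\emptyset$ needs proof. Here $x(I_v)<1\le x(N)$, so $R_v$ is finite. Let $v'$ be a representative at distance $2R_v$. Whichever of $v,v'$ was paired first has a partner within $2R_v$, and both members of that pair have $\rho<R_v$. So a depot lies within $2R_v+2R_v+R_v$ of $v$, as claimed.

Putting $\Lambda=\sum_s\min\{\pi_s,\lambda_{v(s)}\}$, we conclude that
$$Q(T)\le\sum_sm_s+5\Lambda\le4V+5\Lambda. \tag{5}$$

*Two bounds on $\Lambda$.* The order of the arcs gives $\Pr[\lambda_v>\theta]\le(1-x(B(v,\theta)))^+$ for every $\theta\ge0$. Also $B(v,\theta)\supseteq B(s,\theta-d(s,v))$. Integrating up to $\pi_s$ gives
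$$\mathbb E\min\{\pi_s,\lambda_{v(s)}\}\le m_s+c_s(x),$$
and so $\mathbb E\Lambda\le5V$.

Next, $\lambda_v\le L_v$ in every outcome. This is immediate if $L_v\ge R_v$. Otherwise, by (4), the arcs of the sites in $I_v\cap B(v,L_v)$ cover the circle. By the definition of $L_v$,
$$\sum_{s:v(s)=v}\min\{\pi_s,\lambda_v\}\le V+\sum_{s:v(s)=v}m_s .$$
Thus the representatives of any one block always contribute at most $2V+4V=6V$ to $\Lambda$.

*A deterministic choice.* Both $\sum_i\alpha_i^{\sigma(i)}+\Lambda$ and $\sum_i\beta_i^{\sigma(i)}$ are sums of terms that each depend on one block. Consider the linear program that picks a distribution over the outcomes of each block. It minimizes the expectation of the first sum, subject to the expectation of the second being at least $M$. The random choice above is feasible and has value at most $6V$.

This program has one equation per block and one further constraint. An optimal vertex therefore picks a single outcome in every block except possibly one, where it mixes two. In that block take the outcome with the larger $\beta$-sum.

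The two outcomes differ at no more than eight sites. So the $\alpha$-sum rises by at most $8V$, and $\Lambda$ rises by at most $6V$. We obtain $\sum_i\alpha_i^{\sigma(i)}+\Lambda\le20V$, and (5) completes the proof. ∎

Once $T$ is fixed, so are the costs $e_{jp}$. What remains is facility location with outliers and no lower bounds. The second procedure combines the filtering of [19] with the greedy choice of stars from [10].

**Proposition 6.** *Fix $T$. Let $y,u\ge0$ satisfy $u_{jp}\le y_p$, $\ t_j:=\sum_pu_{jp}\le1$ and $\sum_jw_jt_j\ge M$. Suppose that $F_p\le V$ and $e_{jp}\le3V$ whenever $u_{jp}>0$. Put*
$$U=\sum_pF_py_p+\sum_{j,p}e_{jp}u_{jp}+\sum_jq_j(1-t_j).$$
*In polynomial time we can extend $T$ to a plan of cost at most $8U+22V+Q(T)$.*

*Proof.* Call $j$ *heavy* if $t_j\ge1/2$, and *light* otherwise. In each class we serve at least as much weight as $u$ does.

For heavy $j$, put $\bar e_j=\sum_pe_{jp}u_{jp}/t_j\le3V$. By Markov's inequality, the set $\{p:e_{jp}\le2\bar e_j\}$ has $y$-mass at least $1/4$. Scan these sets by increasing $\bar e_j$, keep a maximal disjoint family, and open the cheapest facility in each kept set. This costs at most $4\sum_pF_py_p$.

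The difference $e_{jp}-d(j,p)$ is nonnegative and depends only on $p$. Hence $e_{jp}\le e_{jp'}+e_{j'p'}+e_{j'p}$ for all $j',p'$. It follows that every heavy $j$ can be served at cost at most $6\bar e_j$.

Over the heavy clients, minimize $\sum_j\bigl(6\bar e_jz_j+q_j(1-z_j)\bigr)$ subject to $\sum_j w_jz_j\ge\sum_j w_jt_j$ and $0\le z\le1$. The point $z=t$ is feasible. An optimal vertex has at most one fractional coordinate, and rounding it up costs at most $18V$. Serve the clients with $z_j=1$.

Also charge every light client its penalty $q_j\le2q_j(1-t_j)$. The total so far is at most $6U+18V$.

Let $M'=\sum_{j\text{ light}}w_jt_j$, and suppose that $M'>0$. A *star* is a facility $p$ together with some light clients $j$ that have $u_{jp}>0$ and $w_j>0$. Its cost is $F_p$ plus their costs $e_{jp}$. The level sets $\{j:u_{jp}>\xi\}$, for $0<\xi<y_p$, give a fractional family of stars. This family has total cost at most $U$ and covers each light client of positive weight to extent $t_j$.

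As long as the light weight served is below $M'$, the unserved light clients have $\sum_j w_jt_j\ge M'/2$. So some star of unserved clients costs at most $2U/M'$ per unit of weight. A star of least ratio is a prefix of the eligible clients of some $p$ in order of $e_{jp}/w_j$, and can be found by sorting.

Repeatedly take such a star and serve its clients in that order, stopping as soon as weight $M'$ is reached. Apart from the last facility and the last client, this costs at most $2U$. Those two cost at most $4V$. ∎

### 4.5 Finding a Plan

Our linear program has nonnegative variables $x_i\le1$, $y_p$ and $u_{jp}^\sigma$ for $\sigma\in\{0,1\}$. Here $x_i$ indicates that $i$ is a depot, and $y_p$ that $p\in P$. The variable $u_{jp}^\sigma$ indicates that $p(j)=p$ and that $h(j)$ has status $\sigma$. Write $u_{jp}=u^0_{jp}+u^1_{jp}$.

The cost attributed to site $i$ in status $\sigma$ is
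$$A_i^\sigma=\sum_{j:h(j)=i}\Bigl(\sum_pD_{jp}u^\sigma_{jp}+q_j\bigl(x_i^\sigma-\sum_pu_{jp}^\sigma\bigr)\Bigr)+(1-\sigma)\sum_{p:h(p)=i}F_py_p .$$
The system $\mathrm{LP}(V)$ consists of (4) and the following constraints:
$$\sum_pu^\sigma_{jp}\le x^\sigma_{h(j)},\qquad u_{jp}\le y_p,\qquad\sum_{j,p}w_ju_{jp}\ge M,$$
$$A_i^\sigma\le Vx_i^\sigma,\qquad\sum_{i,\sigma}A_i^\sigma\le V,$$
$$u^1_{jp}=0\ \text{ for local pairs},\qquad u_{jp}=0\ \text{ if }F_p>V\text{ or }D_{jp}>V .$$

Each $c_s(x)$ is a nonnegative combination of at most $|N|$ terms of the form $(1-x(B))^+$. So $\mathrm{LP}(V)$ can be written as a linear program of polynomial size. Increasing $V$ only relaxes it.

**Proposition 7.** *$\mathrm{LP}(V)$ is feasible for $V\ge121\,\mathrm{OPT}$. For any $V$, a feasible point of $\mathrm{LP}(V)$ can be converted in polynomial time into a plan of cost at most $494V$.*

*Proof.* For feasibility, take the indicator variables of the plan in Proposition 3. Since $T\cap h(P)=\emptyset$, no local pair is used in status 1, and $A_i^\sigma=0$ whenever $x_i^\sigma=0$. We have $\sum_sc_s(x)=Q(T)\le V$. Moreover $(d(i,T)-d(s,i))^+\le d(s,T)$, which gives $d(i,T)\le L_i$. The other constraints follow from the definition of a plan and from $\Phi\le V$.

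Now take any feasible point. Consider any set $T$ whose statuses satisfy $x_i^{\sigma(i)}>0$ for all $i$. We define an input $(y',u')$ for Proposition 6, and choose $T$ afterwards. Put
$$y'_p=\begin{cases}2y_p+y_p/x^0_{h(p)}&\text{if }h(p)\notin T,\\ 2y_p&\text{if }h(p)\in T.\end{cases}$$

Consider a client $j$ whose home $i$ has status $\sigma$, and let $t_j=\sum_pu_{jp}$. We define $u'_{jp}$ in two cases, and write $t'_j=\sum_pu'_{jp}$.

- **Case $t_j\ge1/2$.** Put $t'_j=\sum_pu^\sigma_{jp}/x_i^\sigma$ and $u'_{jp}=t'_ju_{jp}/t_j$.
- **Case $t_j<1/2$.** On local pairs put $u'_{jp}=u^\sigma_{jp}/x_i^\sigma$. Let $b<1/2$ and $b'\le1$ be the sums of $u_{jp}$ and of $u'_{jp}$ over the local pairs of $j$. On remote pairs put $u'_{jp}=u_{jp}(1-b')/(1-b)$. Then $t'_j=b'+(1-b')(t_j-b)/(1-b)$.

In both cases $t'_j\le1$ and $u'_{jp}\le y'_p$. The value $t'_j$ depends on $T$ only through $\sigma$. Its average over $\sigma$, with weights $x_i^\sigma$, equals $t_j$. In the second case this holds because the average of $b'$ is $b$.

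Let $\alpha_i^\sigma=A_i^\sigma/x_i^\sigma$, and let $\beta_i^\sigma$ be the value of $\sum_{j:h(j)=i}w_jt'_j$ in status $\sigma$. These numbers satisfy the hypotheses of Proposition 5. Let $T$ be the set it returns. Then $\sum_jw_jt'_j\ge M$.

We next bound the cost $U$ of $(y',u')$. For a client $j$ as above, put
$$D_j=\sum_pD_{jp}u_{jp},\qquad\hat D_j=\sum_pD_{jp}u^\sigma_{jp}/x_i^\sigma .$$
By (2), remote pairs have $e_{jp}\le3D_{jp}$.

Suppose that $t_j\ge1/2$. Then $u'_{jp}\le2u_{jp}$. Local pairs carry a surcharge only if $\sigma=1$, and these surcharges total at most $t'_j\ell_i$. Since $u^1$ is supported on remote pairs, (2) then gives $t'_j\ell_i\le2\hat D_j$. It also gives $\ell_i\le2V$ if $t'_j>0$. So the assignment cost of $j$ is at most $6D_j+2\hat D_j$. Its penalty $q_j(1-t'_j)$ equals its penalty term in $\alpha_i^\sigma$.

Suppose that $t_j<1/2$. Local pairs are used only if $\sigma=0$, so they carry no surcharge and cost at most $\hat D_j$. Remote pairs cost at most $6D_j$. The penalty is at most $q_j\le2q_j(1-t_j)$.

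In both cases $F_p\le V$ and $e_{jp}\le3V$ on the support of $u'$. Adding the opening costs, we get
$$U\le6\sum_{i,\sigma}A_i^\sigma+2\sum_i\alpha_i^{\sigma(i)}\le46V .$$
Proposition 6 now gives a plan of cost at most $(8\cdot46+22+104)V=494V$. ∎

**Theorem 2.** *Metric facility location with a uniform lower bound, arbitrary opening costs, penalties and a weighted outlier budget has a deterministic polynomial-time $c$-approximation, where $c<1.2\cdot10^6$. Neither the lower bound nor the budget is violated.*

*Proof.* Compute the sites and the prices. By binary search, find the least integer $V\ge0$ for which $\mathrm{LP}(V)$ is feasible. Since $\mathrm{OPT}$ is an integer, $V\le121\,\mathrm{OPT}$. Propositions 7 and 4 give a feasible solution of cost at most $20\cdot494\cdot121\cdot\mathrm{OPT}$. ∎

Together with Proposition 1, this gives our main result.

**Theorem 3.** *The $k$-anonymization problem with withholding for set-valued data has a deterministic polynomial-time $O(1)$-approximation. The constant is independent of $k$, the budget, the weights and the penalties. Every published set occurs at least $k$ times, and the withheld records have total weight at most $Z$.*

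The $O(1)$-approximation theorem of Motwani and Nabar is the case of unit weights and $Z=0$.

## 5 Summary and Future Work

We extended the constant-factor guarantee for anonymizing set-valued data to releases that may omit records, with no loss in anonymity and no excess over the budget. For uniform lower bounds, this also answers the question of Dabas and Gupta [8]. The main new ingredient is Theorem 1, which replaces the competition for spare records by prices fixed in advance.

Several questions remain. The constant is far too large to be a practical guarantee, and we have not evaluated the algorithm experimentally. Our conversion of plans to solutions relies on all cores having the same size, so it does not cover lower bounds that depend on the facility. It would also be useful to allow a separate budget for each demographic group, so that withholding cannot be concentrated on one of them.
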